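# THE MAXIMUM BIAS OF SEMIDEFINITE RELAXATIONS OF S-ESTIMATES FOR REGRESSION WITH LOG-CONCAVE DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization that defines an S-estimate for regression is replaced by its moment relaxation, which is a single semidefinite program. The errors are symmetric and strictly unimodal. The design is unknown, centered and log-concave, and its Poincaré constant after standardization is at most a fixed number. We prove that a level of the relaxation independent of the dimension attains, up to any prescribed tolerance, the Ando–Kimura upper bound on the bias over $(c,\gamma)$-neighborhoods, evaluated at the least favorable log-concave marginal. The sample size and the size of the program are polynomial in the dimension. In particular, the relaxed LMS-estimate has a dimension-free bias bound for every $c$ and every $\gamma<1/2$. The main tool is a sum-of-squares form of Prékopa's theorem: for these designs, every strict polynomial inequality among the moments of standardized univariate log-concave laws has a certificate, valid in all directions, whose degree does not depend on the dimension. The proof uses compactness and gives no explicit value for the degree.

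*AMS Subject classifications:* Primary 62F35; Secondary 62J05, 90C22, 52A40.

*Key words:* S-estimate, LMS-estimate, maximum bias, special capacity, log-concavity, sum of squares, anti-concentration.

## 1. Introduction.

The least median of squares (LMS-) estimate (Rousseeuw, 1984) and the S-estimates (Rousseeuw and Yohai, 1984) require no knowledge of the design distribution, and they can withstand any proportion of outliers below one half. Martin, Yohai and Zamar (1989) found their maximum asymptotic bias under $\varepsilon$-contamination for elliptical designs. Ando and Kimura (2002) bounded it over $(c,\gamma)$-neighborhoods, which allow selective deletion of observations as well as outliers. Non-elliptical designs were treated by Berrendero and Zamar (2001) and Ando and Kimura (2015).

These bounds do not grow with the number $p$ of regressors. However, they concern the global solution of a nonconvex problem, which for the LMS-estimate is NP-hard (Bernholt, 2005). For large $p$ one needs to know whether a computable estimate has the same protection.

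Semidefinite programming gives partial answers. Klivans, Kothari and Meka (2018) and Bakshi and Prasad (2021) tolerate a sufficiently small proportion of outliers when upper bounds on the moments of the design have sum-of-squares certificates. Such certificates exist under a Poincaré inequality (Kothari and Steinhardt, 2017) and for subgaussian laws (Diakonikolas, Hopkins, Pensia and Tiegel, 2024).

To approach one half, these methods also need a certificate of anti-concentration, that is, of the fact that no thin slab carries much of the design. Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) introduced such certificates and constructed them for normal and other rotation invariant laws. Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan (2024) reached anti-concentrated bounded product laws and uniform laws on $\ell_r$ balls, with certificates of quasi-polynomial size. As far as we know, polynomial size was not available even for the uniform law on a cube.

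We prove two results for log-concave designs with a bounded standardized Poincaré constant.

- Prékopa's (1973) theorem says that each marginal $v'x$ of such a design is log-concave. Theorem 3.1 shows that **every** strict polynomial moment inequality implied by this fact has a sum-of-squares proof in $v$ of dimension-free degree. Anti-concentration is one instance. No symmetry or independence of coordinates is assumed.
- Theorem 3.2 shows that a fixed level of the moment relaxation of an S-estimate obeys the Ando–Kimura bound for the least favorable log-concave marginal, up to any prescribed tolerance. This holds in the whole range $\gamma<\min(b,1-b)$, where $b$ is the constant in the definition of the scale. Under $\varepsilon$-contamination the bound is the worst-case maximum asymptotic bias of the exact S-estimate.

The level of the relaxation is the exponent of $p$ in the sample size. We prove that it is finite but do not estimate it. Even for normal designs there is evidence that efficient estimates need superlinear samples when the covariance is unknown (Adil, Błasiok, Chen and Sridharan, 2026).

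Section 2 defines the estimates and the bound. Section 3 states the two theorems, and Section 4 specializes them to the LMS-estimate and the normal model. The proofs are in Section 5.

## 2. Preliminaries.

Let $H_0$ be the distribution of $(y,x)$ in the model
$$y=\theta_0'x+\sigma u, \tag{2.1}$$
where $x\sim G_0$ in $R^p$ and $u\sim F_0$ are independent and $\sigma>0$. The design $G_0$ has mean zero and nonsingular covariance matrix $A$. All of $\theta_0$, $\sigma$, $A$ and $G_0$ are unknown. The bias of a value $T$ is
$$\operatorname{bias}(T)=\|A^{1/2}(T-\theta_0)\|/\sigma .$$
We use the following conditions.

**A1.** $\rho(u)=\int 1\{|u|>\alpha\}\,d\rho(\alpha)$ for a probability measure $d\rho$ on $(0,\infty)$.

**A2.** $F_0$ has a continuous even density that is strictly decreasing on $(0,\infty)$.

**A3($K$).** $G_0$ has a log-concave density, and $\operatorname{Var}f(x)\le K\,E[\nabla f(x)'A\nabla f(x)]$ for all smooth square integrable $f$.

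Condition A3($K$) is preserved by linear images, products and independent sums. It holds with $K=12$ for products of univariate log-concave laws (Bobkov, 1999), and with an absolute constant for uniform laws on $\ell_r$ balls (Sodin, 2008; Latała and Wojtaszczyk, 2008). It also holds for every density $e^{-V}$ with $aI\le\nabla^2V\le KaI$, $a>0$. The conjecture of Kannan, Lovász and Simonovits (1995) is the assertion that one value of $K$ serves all log-concave laws. We do not use it.

For $0\le\gamma<1$ and $c\ge1-\gamma$, the $(c,\gamma)$-neighborhood is
$$\mathcal P_{H_0}(c,\gamma)=\{H: H(B)\le cH_0(B)+\gamma\text{ for all Borel sets }B\}.$$
Its members are the laws $(1-\gamma)H_1+\gamma H_2$, where $H_1,H_2$ are probability measures and $(1-\gamma)H_1\le cH_0$ (Ando and Kimura, 2002, Proposition 2.1).

We also use a finite sample version. Draw $N=\lceil cn\rceil$ independent *clean* observations from $H_0$. A *$(c,\gamma)$-sample* is any collection of $n$ points that retains at least $(1-\gamma)n$ of them. The retained points and the remaining points may be chosen after inspecting all the clean observations.

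Let $0<b<1$, and let $\rho$ be a step function,
$$\rho(u)=\sum_{l=1}^La_l1\{|u|>\alpha_l\},\qquad a_l,\alpha_l>0,\quad \sum_la_l=1 .$$
An S-estimate minimizes $s\ge0$ over $(\theta,s,w)$ subject to
$$w_{il}^2=w_{il},\qquad w_{il}\{\alpha_l^2s^2-(y_i-\theta'x_i)^2\}\ge0,\qquad \frac1n\sum_{i,l}a_lw_{il}-(1-b)\ge0. \tag{2.2}$$
Indeed, suitable $w$ exists for $s>0$ exactly when $n^{-1}\sum_i\rho((y_i-\theta'x_i)/s)\le b$. Denote the minimum by $\hat s$.

We relax (2.2) in the manner of Lasserre (2001) and Parrilo (2003). For $k\ge2$, call a linear functional $\Lambda$ on the polynomials in $(\theta,s,w)$ of degree at most $2k$ *feasible* if
$$\Lambda(1)=1,\qquad\Lambda(q^2)\ge0,\qquad\Lambda(gq^2)\ge0,\qquad\Lambda\big((w_{il}^2-w_{il})q\big)=0. \tag{2.3}$$
Here $g$ runs over the left sides of the inequalities in (2.2), and $q$ over the polynomials for which the argument has degree at most $2k$.

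A *relaxed S-estimate of level $k$* is any vector
$$T=(\Lambda(\theta_1),\dots,\Lambda(\theta_p))',\qquad \Lambda\text{ feasible},\quad\Lambda(s^{2k})\le2\hat s^{2k}. \tag{2.4}$$
Evaluation at an exact solution of (2.2) is feasible. Hence a relaxed estimate is obtained by minimizing $\Lambda(s^{2k})$ under (2.3), exactly or with error at most $\hat s^{2k}$. This is one semidefinite program of size $(p+Ln)^{O(k)}$. We measure computational cost by this size and do not discuss numerical precision.

The set of relaxed estimates is regression, scale and affine equivariant, because the corresponding changes of $(\theta,s)$ preserve degrees.

Finally we define the bound. Let $\mathcal L$ be the set of log-concave laws on $R$ with mean 0 and variance 1. It is weakly compact, and its densities are bounded by $\min(1,Ce^{-|t|/C})$ for an absolute constant $C$ (see Lovász and Vempala, 2007). Assume A1, A2 and $\gamma<\min(b,1-b)$, and let $s^*$ solve
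$$\int\min\{1,\ \gamma+c\Pr(|u|>\alpha s)\}\,d\rho(\alpha)=b. \tag{2.5}$$
For a nonempty closed set $\mathcal N\subset\mathcal L$, let $\overline B_{\mathcal N}(c,\gamma)$ be the supremum of the $\beta\ge0$ for which some $\nu\in\mathcal N$ satisfies
$$\int\min\{1-\gamma,\ c\Pr(|u-\beta t|\le\alpha s^*)\}\,d\rho(\alpha)\ge1-b-\gamma, \tag{2.6}$$
where $t\sim\nu$ is independent of $u$. When $\mathcal N$ consists of the marginal of a spherical design, this is the upper bound in Theorem 3.1 of Ando and Kimura (2002), written in terms of distribution functions.

## 3. The certificates and the upper bound on the maximum bias.

For a design with $A=I$, define the forms
$$m_j(v)=E_{G_0}(v'x)^j,\qquad j=1,2,\dots .$$
For polynomials $f$ and $g$, write $f\preceq g$ if $g-f$ is a sum of squares of polynomials.

The first lemma is the moment bound of Kothari and Steinhardt (2017), with the growth rate that we need.

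**Lemma 3.1** *Assume* A3($K$) *and $A=I$. Put $M_j=(2K)^j(j!)^2$. Then*
$$m_j(v)^2\preceq m_{2j}(v)\preceq M_j\|v\|^{2j},\qquad j\ge1 .$$

The second lemma turns positive functionals of increasing degree into probability laws.

**Lemma 3.2** *Consider countably many variables, and linear functionals $\Lambda_k$ such that each polynomial in these variables belongs to the domain of $\Lambda_k$ for all large $k$. Suppose that $\Lambda_k(1)=1$, that $\Lambda_k(q^2)\ge0$ for each $q$ and all large $k$, and that every variable $z$ satisfies*
$$\limsup_k\Lambda_k(z^{2j})\le(C_zj)^{2j},\qquad j\ge1 .$$
*Then the following hold.*

(i) *A subsequence converges on every polynomial to the expectation under a probability law, and this law is determined by its moments.*

(ii) *The polynomials in any subfamily of the variables are dense in $L^r$ of the law of that subfamily, $1\le r<\infty$.*

(iii) *If a polynomial $g$ satisfies $\liminf_k\Lambda_k(gq^2)\ge0$ for all $q$, then $g\ge0$ almost surely.*

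We can now state the sum-of-squares form of Prékopa's theorem.

**Theorem 3.1** *Let $K\ge1$, and let $\Psi$ be a polynomial in $r$ variables such that*
$$\Psi\Big(\int t\,d\nu,\dots,\int t^r\,d\nu\Big)>0\quad\text{for every }\nu\in\mathcal L .$$
*There is an integer $k=k(\Psi,K)$ with the following property. For every $p$ and every centered design on $R^p$ satisfying* A3($K$) *with $A=I$, there are polynomials $q_i$ of degree at most $k$ such that*
$$\Psi(m_1(v),\dots,m_r(v))=\sum_iq_i(v)^2\qquad\text{whenever }\|v\|=1 .$$

**Corollary 3.1** *Let $K\ge1$ and $\delta,\epsilon>0$. There is an even polynomial $R\ge1_{[-\delta,\delta]}$ such that, for all the designs of Theorem 3.1,*
$$2\delta+\epsilon-E_{G_0}R(v'x)$$
*is a sum of squares on the unit sphere, of degree depending only on $K$, $\delta$ and $\epsilon$.*

Thus the inequality $\Pr(|v'x|\le\delta)\le2\delta+\epsilon$ has a certificate of dimension-free degree.

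To pass from step functions to general $\rho$, we need a continuity property of the bound.

**Lemma 3.3** *Assume* A1, A2 *and $\gamma<\min(b,1-b)$. Then (2.5) has a unique solution, and $\overline B_{\mathcal N}(c,\gamma)$ is finite. It is upper semicontinuous in $(c,\gamma,d\rho)$, with weak convergence for $d\rho$.*

**Theorem 3.2** *Assume* A1, A2 *and $\gamma<\min(b,1-b)$. Let $K\ge1$ and $\eta>0$. There are a step function $\tilde\rho$, an integer $k$ and a constant $C$, depending only on $c,\gamma,b,\rho,F_0,K,\eta$, for which the statements below hold. If $\rho$ is a step function, then $\tilde\rho=\rho$.*

*Let $p\ge1$, let the model (2.1) satisfy* A3($K$)*, and let $n\ge Cp^k$.*

(i) *With probability at least $1-\eta$ over the clean observations, every relaxed S-estimate $T$ of level $k$ based on $\tilde\rho$, at every $(c,\gamma)$-sample, satisfies*
$$\operatorname{bias}(T)\le\overline B_{\mathcal L}(c,\gamma)+\eta. \tag{3.1}$$

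(ii) *For each $H\in\mathcal P_{H_0}(c,\gamma)$, the same inequality holds with probability at least $1-\eta$ at $n$ independent observations from $H$.*

(iii) *If $G_0$ is normal, $\mathcal L$ may be replaced by $\{N(0,1)\}$ in* (i) *and* (ii).

**Remark 3.1** Let $c=1-\gamma$ and $K\ge12$. Then $\overline B_{\mathcal L}(c,\gamma)$ is the worst-case maximum asymptotic bias of the exact S-estimate, already over the designs with $p=1$. Indeed, multiplying $(y,x)$ by an independent random sign leaves the S-functional unchanged and makes a univariate design spherical. Theorem 3.1 of Martin, Yohai and Zamar (1989) then identifies the maximum asymptotic bias at $\nu$ with $\overline B_{\{\nu\}}(1-\gamma,\gamma)$. In this sense the relaxation loses at most $\eta$.

**Remark 3.2** By A2, $\Pr(|u-\beta t|\le a)<\Pr(|u|\le a)$ for $\beta,a>0$. Hence $\overline B_{\mathcal L}(1,0)=0$, and Lemma 3.3 shows that the bound tends to zero as the neighborhood shrinks. No moment of $F_0$ is required anywhere.

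## 4. The LMS-estimate and the normal distribution model.

Take $\rho(u)=1\{|u|>1\}$, so that $b=1/2$ gives the LMS-estimate. Then $s^*=F_0^{-1}(1-(b-\gamma)/(2c))$, and (2.6) becomes
$$c\Pr(|u-\beta t|\le s^*)\ge1-b-\gamma .$$
The probability is at most $2s^*/\beta$, because the density of $t$ is at most 1. Theorem 3.2 therefore gives the following.

**Corollary 4.1** *Assume* A2 *and* A3($K$)*. Let $\gamma<1/2$, $c\ge1-\gamma$ and $\eta>0$. There are $k$ and $C$, independent of $p$, such that for $n\ge Cp^k$, with probability at least $1-\eta$, the relaxed LMS-estimates of level $k$ satisfy*
$$\operatorname{bias}(T)\le\frac{4c}{1-2\gamma}\,F_0^{-1}\Big(1-\frac{1-2\gamma}{4c}\Big)+\eta \tag{4.1}$$
*at all $(c,\gamma)$-samples. If $G_0$ is normal and $F_0$ is the standard normal distribution function $\Phi$, the right side may be replaced by*
$$\left\{\left[\frac{\Phi^{-1}\big(1-\frac{1-2\gamma}{4c}\big)}{\Phi^{-1}\big(\frac12+\frac{1-2\gamma}{4c}\big)}\right]^2-1\right\}^{1/2}+\eta. \tag{4.2}$$

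The first term of (4.2) is the quantity that Ando and Kimura (2002) tabulate for the exact LMS-estimate.

**Remark 4.1** The two-point argument of He and Simpson (1993) shows that the range $\gamma<1/2$ cannot be enlarged. In the standard normal model, the densities $h_\pm$ with parameters $\pm\theta$ satisfy
$$\int\min(h_+,h_-)=1-\frac2\pi\arctan\|\theta\| .$$
If this is at least $(1-2\gamma)/c$, choose $\mu_0\le c\min(h_+,h_-)$ of mass $1-2\gamma$, and $\mu_\pm\le ch_\pm-\mu_0$ of mass $\gamma$. The law $\mu_0+\mu_++\mu_-$ lies in both neighborhoods. Every estimate thus has maximum asymptotic bias at least
$$\cot\frac{\pi(1-2\gamma)}{2c}.$$
For normal errors and large $c/(1-2\gamma)$, the bound (4.1) exceeds this by a factor of order $\{\log(c/(1-2\gamma))\}^{1/2}$.

## 5. Proofs.

We use two elementary facts.

**(S1)** Let $\mathcal Q$ be a nonnegative quadratic form on a real vector space, and let $F=\sum_aF_av^a$ be a polynomial in $v$ with coefficients in that space. Then $\mathcal Q(F)$ is a sum of squares in $v$, because the Gram matrix of the $F_a$ is positive semidefinite.

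**(S2)** If an even polynomial $f$ equals $\sum q_i^2$ on the unit sphere and $\deg q_i\le k$, then $\|v\|^{2k}f(v/\|v\|)$ is a sum of squares on $R^p$. To see this, split each $q_i$ into its even and odd parts. The cross terms cancel on averaging over $\pm v$, and each part can be made homogeneous by inserting powers of $\|v\|^2$.

**Proof of Lemma 3.1** Apply (S1) to $f=(v'x)^j$ and to the forms $\operatorname{Var}f$ and $KE\|\nabla f\|^2-\operatorname{Var}f$. This gives
$$m_j^2\preceq m_{2j}\preceq m_j^2+Kj^2\|v\|^2m_{2j-2}.$$
The upper bound holds for $j=1$, since $m_2=\|v\|^2$ and $K\ge1$.

For $j\ge2$, put $i=\lfloor j/2\rfloor$. Lagrange's identity gives $m_j^2\preceq m_{2i}m_{2(j-i)}$. By induction,
$$m_{2j}\preceq(M_iM_{j-i}+Kj^2M_{j-1})\|v\|^{2j}.$$
The two terms in parentheses are at most $M_j/4$ and $M_j/2$. □

**Proof of Lemma 3.2** Repeated use of the Cauchy–Schwarz inequality bounds all mixed moments, so a diagonal subsequence converges.

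Nussbaum's (1965) theorem states that a normalized functional on the polynomials in finitely many variables is the expectation under a unique law if it is nonnegative on squares and each variable satisfies Carleman's condition $\sum_j\Lambda(z^{2j})^{-1/(2j)}=\infty$. See also Schmüdgen (2017, Chapter 14). Together with Kolmogorov's extension theorem, this proves (i).

For (ii) it suffices to consider finitely many variables. Their law $\mu$ has an exponential moment. If $f$ in the dual of $L^r(\mu)$ annihilates the polynomials, the Fourier transform of $f\mu$ is real analytic and all its derivatives vanish at the origin. Hence $f=0$.

For (iii), let $q$ approximate the indicator of $\{g<0\}$ in $L^4$. □

**Proof of Theorem 3.1** As in Brascamp and Lieb (1976), we derive log-concavity of a marginal from a variance inequality. We arrange the argument so that every inequality in $R^p$ is a sum of squares in $v$. The auxiliary Markov chain is the proximal sampler, and (5.2) below is a simple form of its known contraction property (Chen, Chewi, Salim and Wibisono, 2022).

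*Step 1. Separation.* Suppose the theorem is false. For every large $k$, choose a design, in some dimension $p_k$, for which no representation of degree $k$ exists.

Regard polynomials as functions on the unit sphere. The sums of squares of polynomials of degree at most $k$ form a closed convex cone. Hence some linear functional $\Lambda_k$ is nonnegative on this cone and satisfies $\Lambda_k\Psi(m_1,\dots,m_r)<0$. If $\Lambda_k(1)$ were zero, the identities $1=\|v\|^{2j}$ and the Cauchy–Schwarz inequality would force $\Lambda_k=0$. We may therefore assume $\Lambda_k(1)=1$.

By Lemma 3.1, $\Lambda_k(m_j^{2i})\le M_j^i$ for large $k$. Along a subsequence, Lemma 3.2 yields a random sequence $m=(m_j)$ such that, almost surely, $m_1=0$, $m_2=1$ and $m_{2j}\le M_j$. Moreover $\Psi(m_1,\dots,m_r)$ has nonpositive expectation.

We shall prove the following for every positive integer $\lambda$:

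(∗) Almost surely, $m$ is the moment sequence of a law $\nu_m$, and $\nu_m*N(0,2/\lambda^2)$ is log-concave.

The law $\nu_m$ is unique by Carleman's condition. Letting $\lambda\to\infty$ gives $\nu_m\in\mathcal L$, so that $\Psi(m_1,\dots,m_r)>0$ almost surely. This is the required contradiction. Since (∗) concerns only the law of $m$, we may fix $\lambda$ and pass to further subsequences.

*Step 2. Adding normal noise.* Let $Z=\lambda x$ and $Y=Z+g$, with $g\sim N(0,I)$ independent of $Z$. The conditional density of $Z$ given $Y=y$ is a log-concave function times $\exp(-\|z-y\|^2/2)$. By the Brascamp–Lieb variance inequality, $\operatorname{Cov}(Z\mid Y)\le I$. For square integrable $f=f(Z)$, it follows that
$$\nabla_yE[f\mid Y=y]=\operatorname{Cov}(Z,f\mid Y=y),\qquad\|\operatorname{Cov}(Z,f\mid Y)\|^2\le\operatorname{Var}(f\mid Y). \tag{5.1}$$

The vector $Y$ satisfies the Poincaré inequality with constant $K'=K\lambda^2+1$. Thus (5.1) gives $\operatorname{Var}E[f\mid Y]\le K'E\operatorname{Var}(f\mid Y)$, that is,
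$$\operatorname{Var}E[f\mid Y]\le\tau^2\operatorname{Var}f,\qquad\tau^2=\frac{K'}{K'+1}<1. \tag{5.2}$$

*Step 3. A limit on a tree.* Take the tree in which every vertex has countably infinitely many neighbors, and divide its vertices into even and odd ones. Let $(Z_\alpha)$ be the tree-indexed Markov chain in which the even and odd ends of each edge have the joint law of $(Z,Y)$. Given $Z_\alpha$, the branches at $\alpha$ are independent and identically distributed. The law of the chain is invariant under automorphisms that preserve parity.

Fix an even vertex $o$ and a neighbor $o'$, and identify $Z=Z_o$, $Y=Z_{o'}$. Let $g_0\sim N(0,1)$ be independent of the chain. Put
$$t_\alpha=v'Z_\alpha,\qquad t=t_o,\qquad\zeta=t_{o'}+g_0,\qquad\xi=(\zeta-t)/\sqrt2 .$$

For polynomials $F,F'$ in $v$ with square integrable random coefficients, define
$$\langle F,F'\rangle_k=\Lambda_kE(FF').$$
By (S1), this is a semi-inner product on polynomials of degree at most $k$. Denote its seminorm by $\|\cdot\|_k$. Again by (S1), quadratic inequalities such as (5.1) and (5.2) remain valid for it. All degrees in $v$ below stay bounded as $k\to\infty$.

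Call a polynomial in finitely many of the variables $t_\alpha,m_j,g_0$ a *cylinder polynomial*. Lemma 3.1 and the moments of the normal law allow us to apply Lemma 3.2 to the functionals $\Lambda_kE$ on cylinder polynomials. We obtain a limit probability space, with expectation $\mathbb E$, inner product $\langle\cdot,\cdot\rangle_*$ and norm $\|\cdot\|_*$. We keep the same names for the variables, and complete all σ-fields.

The limit law is determined by its moments, so it inherits three properties:

- It is invariant under the parity-preserving automorphisms, which permute the $t_\alpha$ and fix $m$ and $g_0$.
- The variable $g_0$ is standard normal and independent of $((t_\alpha),m)$.
- The variable $\xi$ is standard normal and independent of the family consisting of $m$ and the $t_\alpha$ outside the branch at $o$ that contains $o'$.

Let $\mathcal F_\alpha$ consist of the events determined by $((t_\beta),m)$ that are almost surely invariant under each automorphism fixing $\alpha$. Both $t_\alpha$ and $m$ are $\mathcal F_\alpha$-measurable.

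*Step 4. Conditional expectations pass to the limit.* We use the same symbols for the following operators at level $k$ and in the limit:
$$\begin{array}{lll}
\text{level }k:&E_\alpha F=E[F\mid Z_\alpha],&PF=E[F\mid Y,g_0];\\
\text{limit}:&E_\alpha F=\mathbb E[F\mid\mathcal F_\alpha],&PF=\mathbb E[F\mid\mathcal F_{o'},g_0].
\end{array}$$
At level $k$ they act on the coefficients of $F$. In both settings put
$$Q_jF=h_j(\xi)\,E_o\big(h_j(\xi)F\big),$$
where $h_j$ is the $j$th orthonormal Hermite polynomial.

Let $D$ be a cylinder polynomial that does not involve $g_0$. Choose automorphisms $\pi_1,\pi_2,\dots$ that fix $\alpha$ and carry the branches at $\alpha$ occurring in $D$ to disjoint sets of branches. Put $D^{(r)}=r^{-1}\sum_{i\le r}\pi_iD$. Conditional independence gives
$$\|D^{(r)}-E_\alpha D\|_k\le r^{-1/2}\|D\|_k. \tag{5.3}$$

Consequently $D^{(r)}$ is a Cauchy sequence for $\|\cdot\|_*$, and its limit does not depend on the choice of the $\pi_i$. Replacing $\pi_i$ by $\pi\pi_i$ shows that this limit is invariant under every $\pi$ fixing $\alpha$. Each $\pi_iD$ has the same conditional expectation given $\mathcal F_\alpha$, so the limit equals $E_\alpha D$.

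For $\alpha=o$, we can choose all the images to avoid the branch containing $o'$. Cylinder polynomials are dense, so $\xi$ is independent of $\mathcal F_o$. With this choice, multiplication by $h_j(\xi)$ also preserves the norm of $D^{(r)}-E_oD$ in both settings. Furthermore, in the limit,
$$P=\mathbb E[\,\cdot\mid\mathcal F_{o'},\zeta],\qquad Q:=\sum_{j\ge0}Q_j=\mathbb E[\,\cdot\mid\mathcal F_o,\zeta]. \tag{5.4}$$

Write $F_k\rightsquigarrow F$ if the $F_k$ have bounded degree and, for each $\epsilon>0$, some cylinder polynomial $D$ satisfies
$$\limsup_k\|F_k-D\|_k\le\epsilon,\qquad\|F-D\|_*\le\epsilon .$$
Inner products converge under this relation.

Each of $E_\alpha$, $P$ and $Q_j$ preserves the relation. Indeed, each is an orthogonal projection, hence a contraction, in both settings. For $Q_j$ at level $k$ this uses $E[h_j(\xi)^2\mid Z]=1$ on the unit sphere. It therefore suffices to treat cylinder polynomials, for which the averages $D^{(r)}$ provide the approximations. Powers of $g_0$ factor out of $P$ and are replaced by their means under $E_\alpha$.

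*Step 5. A Poincaré inequality orthogonal to $v$.* Work at level $k$. Let $\nabla$ be the gradient in $(g,g_0)$ for fixed $Z$. Put $e=(v,1)/\sqrt2$ and $\nabla_\perp=(I-ee')\nabla$, and note that $\xi=e'(g,g_0)$.

Let $U$ be a polynomial in $v$ whose coefficients are functions of $(Z,g,g_0)$, square integrable together with their gradients. For fixed $J$ and large $k$, we claim that
$$\|U\|_k^2-\sum_{j<J}\|Q_jU\|_k^2\le\|\nabla_\perp U\|_k^2+J^{-1}\|\nabla U\|_k^2. \tag{5.5}$$

Given $Z$, expand $U$ in Hermite polynomials of $(g,g_0)$. Let $T_j$ be the symmetric coefficient tensor of order $j$, normalized so that $E[U^2\mid Z]=\sum_j\|T_j\|^2$. Its entries are polynomials in $v$. Let $\Pi_i$ apply $ee'$ to the $i$th index. On the unit sphere,
$$E[h_j(\xi)U\mid Z]=\langle T_j,e^{\otimes j}\rangle,\qquad E[\|\nabla U\|^2\mid Z]=\sum_jj\|T_j\|^2,$$
$$E[\|\nabla_\perp U\|^2\mid Z]=\sum_j\sum_{i\le j}\|(I-\Pi_i)T_j\|^2 .$$
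The $\Pi_i$ are commuting projections with polynomial entries. Hence, on the sphere,
$$\|T_j\|^2-\langle T_j,e^{\otimes j}\rangle^2=\sum_{i\le j}\|\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)T_j\|^2\preceq\sum_{i\le j}\|(I-\Pi_i)T_j\|^2 .$$
Use this for $j<J$, and use $\|T_j\|^2\preceq(j/J)\|T_j\|^2$ for $j\ge J$. The degrees of the squares depend only on $J$ and the degree of $U$. Summing and applying $\Lambda_kE$ proves (5.5).

*Step 6. The main inequality.* Fix a cylinder polynomial $D$, an integer $J_0$, and a polynomial $\psi$ in $\zeta$ and the $m_j$. In both settings let
$$f=\sum_{j<J_0}Q_jD,\qquad U=Pf .$$

At level $k$, $f$ is a polynomial in $\zeta$ whose coefficients depend only on $v$ and $Z$. Let $f_\zeta$ be its derivative in $\zeta$, and put $V=\operatorname{Cov}(Z,f\mid Y,g_0)$. By (5.1),
$$\nabla U=(V,0)+\sqrt2\,(Pf_\zeta)\,e,\qquad\|V\|_k\le\|f-U\|_k .$$
Since $h_j'=\sqrt j\,h_{j-1}$, we have $2\|f_\zeta\|_k^2\le J_0\|D\|_k^2$. Thus $\|\nabla U\|_k$ is bounded in $k$. Also,
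$$\|\nabla_\perp U\|_k^2=\|V\|_k^2-\tfrac12\|v'V\|_k^2\le\|f-U\|_k^2-\langle\psi,v'V\rangle_k+\tfrac12\|\psi\|_k^2 .$$
Here $v'V=P(t(f-U))$ and $P\psi=\psi$, so $\langle\psi,v'V\rangle_k=\langle\psi t,f-U\rangle_k$.

Insert these relations into (5.5). Let $k\to\infty$, using Step 4, and then let $J\to\infty$. We obtain
$$\|U-QU\|_*^2+\langle\psi t,f-U\rangle_*\le\|f-U\|_*^2+\tfrac12\|\psi\|_*^2 .$$
Both $f$ and $\psi t$ lie in the range of $Q$. With $d=f-QPf$, Pythagoras' theorem therefore gives
$$\langle\psi t,d\rangle_*\le\|d\|_*^2+\tfrac12\|\psi\|_*^2. \tag{5.6}$$

Our functions $f$ are dense in the range of $Q$. On that range, $I-QP$ is self-adjoint, and its kernel is the intersection of the ranges of $P$ and $Q$. By (5.4), this intersection is $L^2(\mathcal J)$, where
$$\mathcal J=(\mathcal F_o\vee\sigma(\zeta))\cap(\mathcal F_{o'}\vee\sigma(\zeta)).$$
Hence (5.6) holds for every $d$ in the range of $Q$ that is orthogonal to $L^2(\mathcal J)$. The choice $d=\frac12\psi\,(t-\mathbb E[t\mid\mathcal J])$ yields
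$$\mathbb E[\psi^2\operatorname{Var}(t\mid\mathcal J)]\le2\,\mathbb E\psi^2. \tag{5.7}$$

*Step 7. Identification of the conditional law.* Put $\mathcal I=\mathcal F_o\cap\mathcal F_{o'}$. Given $((t_\alpha),m)$, the variable $\zeta=t_{o'}+g_0$ has a positive density. So there is an equivalent probability measure under which $\zeta$ is independent of $((t_\alpha),m)$. Under that measure,
$$(L^2(\mathcal F_o)\otimes L^2(\zeta))\cap(L^2(\mathcal F_{o'})\otimes L^2(\zeta))=L^2(\mathcal I)\otimes L^2(\zeta).$$
Equivalent measures have the same null sets, so $\mathcal J=\mathcal I\vee\sigma(\zeta)$.

Next let $F=t^j-\lambda^jm_j$. At level $k$, its coefficients are functions of $Z$ with mean zero. By (5.2) and Step 4,
$$\|\mathbb E[F\mid\mathcal I]\|_*\le\|(E_oE_{o'})^iF\|_*\le\tau^i\|F\|_*\quad\text{for every }i .$$
Thus $\mathbb E[t^j\mid\mathcal I]=\lambda^jm_j$. The conditional law of $t/\lambda$ given $\mathcal I$ is therefore the unique law $\nu_m$ with moments $m$.

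Since $\zeta=t+\sqrt2\,\xi$ with $\xi$ independent of $\mathcal F_o$, the variance $\operatorname{Var}(t\mid\mathcal J)$ is a function of $(m,\zeta)$. It belongs to $L^2$, and the polynomials $\psi$ are dense in $L^4(\sigma(m,\zeta))$. Hence (5.7) shows that it is at most 2 almost surely.

If $\varphi_m$ is the conditional density of $\zeta$ given $m$, differentiation gives
$$(\log\varphi_m)''(z)=\tfrac14\operatorname{Var}(t\mid m,\zeta=z)-\tfrac12\le0 .$$
This proves (∗) and the theorem. □

**Proof of Corollary 3.1** Choose an even continuous function $f$ of compact support with $f>1$ on $[-\delta,\delta]$ and $\int f^2\,dt<2\delta+\epsilon$. By Bernstein's weighted approximation theorem, for each $a>0$ there are even polynomials $q$ that make $\sup_t|q(t)-f(t)|e^{-a|t|}$ arbitrarily small.

The densities in $\mathcal L$ are bounded by $\min(1,Ce^{-|t|/C})$. Taking $a=1/(4C)$, we obtain $R=q^2$ with $R\ge1_{[-\delta,\delta]}$ and $\int R\,d\nu<2\delta+\epsilon$ for all $\nu\in\mathcal L$. Apply Theorem 3.1 to this affine inequality among the moments. □

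**Proof of Lemma 3.3** The left side of (2.5) is continuous in $s$, decreases from 1 to $\gamma$, and is strictly decreasing wherever it is below 1. Hence $s^*$ exists, is unique, and depends continuously on $(c,\gamma,d\rho)$.

Let $(c_i,\gamma_i,d\rho_i)\to(c,\gamma,d\rho)$, and let $(\beta_i,\nu_i)$ satisfy the corresponding inequality (2.6). Since $\Pr(|u-\beta t|\le a)\le2a/\beta$ and $1-b-\gamma>0$, the $\beta_i$ are bounded. Along a subsequence, $(\beta_i,\nu_i)$ converges to some $(\beta,\nu)$ with $\nu\in\mathcal N$.

The limiting distribution function of $|u-\beta t|$ is continuous, so the integrands in (2.6) converge uniformly. Thus $(\beta,\nu)$ satisfies (2.6). This proves finiteness and upper semicontinuity. □

**Proof of Theorem 3.2**

*Step 1. Reductions.* By Lemma 3.3, we may assume that $\rho$ is a step function, and we may increase $c$ and $\gamma$ by a small fixed amount $\epsilon$.

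If $H=(1-\gamma)H_1+\gamma H_2$ with $(1-\gamma)H_1\le cH_0$, observations from $H_1$ can be generated by rejection sampling from $H_0$ with acceptance probability $(1-\gamma)/c$. Thus $n$ independent observations from $H$ can be coupled to form a $(c+\epsilon,\gamma+\epsilon)$-sample, with probability tending to one uniformly in $H$ and $p$. It therefore suffices to treat $(c,\gamma)$-samples.

By equivariance, take $\theta_0=0$, $\sigma=1$ and $A=I$. We may assume that exactly $n_0=\lceil(1-\gamma)n\rceil$ clean points are retained, by counting any surplus as outliers.

To avoid moments of $F_0$, represent $u$ by the bounded pair
$$(\kappa,\omega)=(1,u)/\sqrt{1+u^2}.$$
Let $\widehat E$ denote the average over the $N$ clean observations. Call them *$k$-regular* if the empirical distribution function of their errors is uniformly within $1/k$ of $F_0$, and
$$\big\|\widehat E[\kappa^a\omega^{a'}x^{\otimes j}]-E[\kappa^a\omega^{a'}]\,E[x^{\otimes j}]\big\|\le1/k\qquad(a+a'+j\le k), \tag{5.8}$$
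in the Euclidean norm of tensors.

The mean square of the left side is at most $M_jp^j/N$. Hence $k$-regularity has probability at least $1-\eta$ when $n\ge Cp^k$, with $C=C(k,K,\eta)$.

It remains to show that, for some $k$, regularity and $n\ge k$ imply (3.1). Suppose not. For each $k$ there are then a model, a sample with $k$-regular clean observations and $n\ge k$, and a functional $\Lambda_k$ as in (2.4), such that
$$\|\Lambda_k(\theta)\|>\overline B_{\mathcal L}(c,\gamma)+\eta. \tag{5.9}$$

In the rest of this proof, $f\preceq g$ means that $g-f$ is a sum of terms of the forms $q^2$, $q^2$ times an inequality constraint in (2.2), and $(w_{il}^2-w_{il})q$, with degrees bounded independently of $k$. This relation is preserved under multiplication by sums of squares of bounded degree. It implies $\Lambda_kf\le\Lambda_kg$ for large $k$.

*Step 2. The scale is bounded.* Let $s>s^*$. At $\theta=0$, the proportion of residuals exceeding $\alpha_ls$ in absolute value is at most
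$$\min\{1,\gamma+c\Pr(|u|>\alpha_ls)\}+o(1).$$
By (2.5), $\limsup_k\hat s\le s^*$. The sequence $j\mapsto\Lambda_k(s^{2j})$ is log-convex by the Cauchy–Schwarz inequality. Hence (2.4) gives
$$\limsup_k\Lambda_k(s^{2j})\le(s^*)^{2j}\qquad\text{for every }j. \tag{5.10}$$

*Step 3. The coefficient vector is bounded.* Here we use anti-concentration as Karmalkar, Klivans and Kothari (2019) do, in homogeneous form. Put
$$X=\|\theta\|^2,\qquad t_i=\theta'x_i,\qquad w_i=\sum_la_lw_{il},\qquad\mu=\tfrac12(1-b-\gamma).$$
Let $S$ be the set of retained clean points with $|u_i|\le u_0$. For a sufficiently large constant $u_0$ and all large $k$, (2.2) gives
$$\mu\preceq\frac1n\sum_{i\in S}w_i,\qquad w_it_i^2\preceq2(\max_l\alpha_l)^2s^2+2u_0^2\quad(i\in S). \tag{5.11}$$

Take $R$ from Corollary 3.1 with $\epsilon=\delta=\mu/(16c)$. The univariate polynomials $R(t)$ and $R(t)+t^2/\delta^2-1$ are nonnegative, hence sums of squares. For a sufficiently large fixed integer $r$, put $R_i=X^rR(t_i/\sqrt X)$. By (S2),
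$$0\preceq R_i,\qquad X^r\preceq R_i+\delta^{-2}t_i^2X^{r-1},\qquad\widehat ER_i\preceq4\delta X^r .$$
The last relation holds for large $k$. It follows from Corollary 3.1, (5.8), and the relation $\pm\langle W,\theta^{\otimes2j}\rangle\preceq\|W\|X^j$, valid for every tensor $W$.

Multiply the middle relation by $w_i/n$ and sum over $S$. Both $w_i$ and $1-w_i$ are sums of squares modulo the equations in (2.2), and $N/n\le2c$. Using (5.11), we obtain
$$\mu X^r\preceq8c\delta X^r+C_1(1+s^2)X^{r-1}.$$
Thus $X^r\preceq X_1X^{r-1}$, where $X_1=C_2(1+s^2)$.

For even $i\ge r$, the binary form $X_1^i+(i-1)X^i-iX_1X^{i-1}$ is nonnegative, hence a sum of squares. Together with $X^i\preceq X_1X^{i-1}$, this gives $X^i\preceq X_1^i$. By (5.10) and the Cauchy–Schwarz inequality,
$$\limsup_k\Lambda_k(X^j)\le C_3^j\qquad\text{for every }j. \tag{5.12}$$

*Step 4. Passage to the limit.* Set $w_{il}=0$ for the discarded clean points. Consider the *global* variables
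$$s,\qquad m_j=m_j(\theta)\ \ (j\ge1),\qquad W_l=\widehat Ew_{il}\ \ (l\le L),$$
where $m_2=X$. Consider also the *local* variables $\kappa,\omega,t,w_1,\dots,w_L$. Evaluate a polynomial in all these variables by substituting $\kappa_i,\omega_i,t_i,w_{i1},\dots,w_{iL}$ for the local ones and applying $\Lambda_k\widehat E$.

Lemma 3.1, (5.8), (5.10) and (5.12) verify the moment condition of Lemma 3.2 for $s$, $m_j$ and $t$. The even moments of the other variables are at most 1. We obtain a limit law along a subsequence.

By (5.10) and Lemma 3.2(iii), almost surely $|s|\le s^*$, $m_{2j}\le M_jX^j$, $w_l\in\{0,1\}$, and
$$w_l\{\alpha_l^2s^2\kappa^2-(\omega-t\kappa)^2\}\ge0,\qquad cW_l\le1-\gamma,\qquad\sum_la_l\,cW_l\ge1-b-\gamma. \tag{5.13}$$

Let $\mathcal G$ be generated by the global variables. Testing against polynomials in these variables, which are dense in $L^2(\mathcal G)$, gives
$$\mathbb E[w_l\mid\mathcal G]=W_l,\qquad\mathbb E[\kappa^a\omega^{a'}t^j\mid\mathcal G]=E[\kappa^a\omega^{a'}]\,m_j .$$
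For the second identity, the error at level $k$ against a test polynomial $q$ is at most $k^{-1}\{\Lambda_k(q^2)\Lambda_k(X^j)\}^{1/2}$, by (5.8).

These conditional moments determine the conditional law. Given $\mathcal G$, the variable $u=\omega/\kappa$ therefore has law $F_0$ and is independent of $t$, and $t$ has moments $m_j$. Now (5.13) yields
$$\sum_la_l\min\{1-\gamma,\ c\Pr(|u-t|\le\alpha_ls^*\mid\mathcal G)\}\ge1-b-\gamma. \tag{5.14}$$

*Step 5. Identification of the marginal.* For each $r$, the vectors $(\int t^{2j}d\nu)_{j\le r}$ with $\nu\in\mathcal L$ form a compact set $\mathcal M_r$. Take a closed ball disjoint from $\mathcal M_r$, with rational center $z_0$ and rational radius $a$. The polynomial $\Psi(z)=\|z-z_0\|^2-a^2$ is positive on $\mathcal M_r$.

By Theorem 3.1 and (S2), for a sufficiently large fixed $i$,
$$X^i\,\Psi\big((m_{2j}/X^j)_{j\le r}\big)$$
is both a polynomial in the global variables and a sum of squares in $\theta$ of bounded degree. It is therefore nonnegative almost surely in the limit.

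There are countably many such balls, and they cover the complement of $\mathcal M_r$. Hence, almost surely on $\{X>0\}$, the vector $(m_{2j}/X^j)_{j\le r}$ lies in $\mathcal M_r$ for every $r$. By compactness, one law $\nu\in\mathcal L$ has all these even moments.

Put $\beta=\sqrt X$. The conditional law of $|t|$ is then that of $\beta|t'|$ with $t'\sim\nu$. Since $F_0$ is symmetric, (5.14) is exactly (2.6). Therefore $\beta\le\overline B_{\mathcal L}(c,\gamma)$ almost surely. Along our subsequence,
$$\limsup_k\|\Lambda_k(\theta)\|^2\le\lim_k\Lambda_k(X)=\mathbb E\beta^2\le\overline B_{\mathcal L}(c,\gamma)^2 ,$$
which contradicts (5.9). This proves (i) and (ii).

For normal designs, $m_{2j}=(2j-1)!!\,X^j$ identically. The same argument then applies with $\nu=N(0,1)$ in Step 5, which proves (iii). □
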